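# Sharp Limits for Estimating Quadratic Damping Below the Excitation Offset in a One-Axis Vessel Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instrumental variable estimators of Ljungberg and Enqvist for second-order modulus models require the vessel to move faster than the unmeasured wind or current. This work determines what is lost when it cannot. The model has one axis, unknown linear and quadratic damping, exact measurements and white disturbances. The speed is at most $A$, and the flow has an unknown distribution and magnitude at most $\eta>A$. The additive disturbance may be unbounded and may depend on the flow along the hull. For planar flow, the smallest relative error in the quadratic coefficient that any experiment and estimator can guarantee with unlimited data is exactly
$$\frac{\arccos(A/\eta)}{\pi-\arccos(A/\eta)}.$$
The nearly extremal examples use strong additive noise, but consistency fails at every positive noise level and under arbitrarily weak dependence. Independent Gaussian additive noise with a large standard deviation $\sigma$ is also treated, for parameters in a compact rectangle. In that case, the number of samples needed for a small fixed relative error jumps from order $\sigma^2$ to order $\sigma^6$ when $A$ drops below $\eta$.

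## I. Introduction

Greybox models of ships and aircraft combine Newton's laws with a few coefficients that are fitted to data. A standard description of the damping along one axis is
$$g_\theta(z)=az+cz|z|,\qquad \theta=(a,c), \tag{1}$$
where $z$ is the velocity relative to the surrounding fluid, see for example [1]. Usually, only the velocity over ground is measured. Wind and currents therefore enter inside the nonlinearity, and a fitted model can end up describing the weather as much as the vessel.

Ljungberg and Enqvist [2], [3] address this with an instrumental variable (IV) method based on zero-mean instruments and an *excitation offset*. The vessel is kept faster than the disturbance, so that the sign of $z$ is known and (1) can be treated as a polynomial. No distributions have to be specified, and the main theorem of [3] does not assume that the additive and non-additive disturbances are independent. Experiment design for this type of estimator is studied in [4]. The offset can be out of reach, however. In the high-wind simulation of [3], the estimator without a wind sensor deteriorates for this reason. This raises the question whether a better estimator, using the whole distribution of the data, could manage with less speed.

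There are reasons to expect so. In statistics, an unobserved perturbation of a controlled regressor is called a Berkson error, and higher moments are known to help. Polynomial models are estimated from two conditional moments in [5], and general nonlinear models with independent, parametrically distributed Berkson errors in [6]. Nonparametric identification using an additional observed variable is established in [7]. These results do not cover an unknown flow distribution together with a dependent additive disturbance and no extra sensor.

This work shows that, when such dependence is allowed, the offset cannot be lowered at all for the one-axis model (1). It also gives the exact worst-case error below the threshold. The main step is a construction of systems with different damping whose data have exactly the same distribution in every experiment that respects the speed limit, including experiments with feedback. For independent Gaussian additive noise, the loss is shown to be a cubing of the sample size in the high-noise limit.

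The construction turns equal means into equal distributions by means of noise with slowly decaying tails. Pomatto, Strack and Tamuz [8], building on Ruzsa and Székely [9], used such noise to turn an inequality between two means into stochastic dominance. Here, one disturbance law has to produce equality at a continuum of speeds.

## II. Problem formulation and preliminaries

Fix known constants $A>0$, $\eta>0$ and $d\in\{2,3\}$, and consider
$$y(k)=g_\theta\big(x(k)+R(k)v(k)\big)+w(k),\qquad c\neq0. \tag{2}$$
Here $x(k)$ is the speed over ground, the unit row vector $R(k)\in\mathbb R^{1\times d}$ is the heading and $y(k)$ is the resulting force. These three signals are observed exactly. The flow disturbance $v(k)\in\mathbb R^d$ and the additive disturbance $w(k)$ are unknown. The following assumptions are used throughout.

**H1.** The pair $(x(k),R(k))$ is chosen from earlier data by an arbitrary, possibly randomized, rule subject to $|x(k)|\le A$. Such a rule is called a *design*.

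**H2.** Given the past and $(x(k),R(k))$, the pair $(v(k),w(k))$ has a law $P_{R(k)}$. The two marginals of $P_r$ do not depend on $r$. The first, $\Lambda$, is supported in $\|v\|\le\eta$, and the second has finite moments of all orders.

Thus each disturbance is an i.i.d. sequence. The two may be dependent at the same instant, in a way that can involve the heading but not the speed. The parameter $\theta$ together with the laws $P_r$ is called a *system*.

**Definition II.1.** The relative error $\varepsilon\ge0$ *can be guaranteed* if there are a design and estimators $\hat c_N$, based on $N$ samples, such that
$$P\big(|\hat c_N-c|>\varepsilon'|c|\big)\to0$$
for every system and every $\varepsilon'>\varepsilon$.

The case $\varepsilon=0$ is ordinary consistency. No uniformity over systems is required.

### A. Relation to second-order modulus systems

Take the states $x_1(k)=x(k)$ and $x_2(k+1)=y(k)$, with the input equation $x_1(k+1)=u(k)$. Then (2) is a second-order modulus system as in [3], without measurement noise, whose disturbance matrix has the rows $R(k)$ and $0$. It describes a test at controlled speed. In open loop it satisfies the system and disturbance assumptions A1–A6 of [3]. The offset assumption A7 requires $|x(k)|>\eta$.

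The remaining assumptions of the main theorem in [3] concern the predictor and the instruments. They play no role in a lower bound that holds for all designs and estimators.

### B. Moment responses

Let $U$ be uniform on the unit sphere of $\mathbb R^d$ and independent of $v$. If the headings are independent and uniform, then $\xi=Rv$ has the symmetric law of $\|v\|U_1$. If $\Lambda$ is rotation invariant, this holds for every fixed heading too. For this $\xi$, define
$$M_j(t)=E\{g_\theta(t+\xi)^j\},\qquad |t|\le A.$$
The function $M_1$ is odd and $M_1'(t)=a+2cE|t+\xi|$. Consequently,
$$M_1'(0)=a+2cE|\xi|,\qquad M_1''(t)=2c\,P(|\xi|<t)\quad(0<t<A). \tag{3}$$
Put $\rho=\min(1,A/\eta)$ and
$$\kappa=P(\eta|U_1|<A)=\begin{cases}\frac2\pi\arcsin\rho,&d=2,\\ \rho,&d=3,\end{cases}\qquad \varepsilon^*=\frac{1-\kappa}{1+\kappa}. \tag{4}$$
Since $\|v\|\le\eta$, every system satisfies
$$\kappa\le P(|\xi|<A)\le1. \tag{5}$$

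### C. An estimator with a zero-mean instrument

**Theorem II.1.** Under H1 and H2, the relative error $\varepsilon^*$ can be guaranteed with an open-loop design.

*Proof:* Use independent uniform headings. In the $j$th block of three samples, use the speeds $A-2\Delta_j$, $A-\Delta_j$ and $A$, where $\Delta_j=\frac A2j^{-1/8}$. Apply the zero-mean instrument $(1,-2,1)$ to form
$$D_j=\frac{y(3j-2)-2y(3j-1)+y(3j)}{2\Delta_j^2}.$$
The mean of $w$ cancels, so $E\{D_j\}$ is a weighted average of $M_1''/2$ over $(A-2\Delta_j,A)$. By (3), it tends to $cP(|\xi|<A)$. The $D_j$ are independent with variance $O(j^{1/2})$. Kolmogorov's strong law therefore gives, with $n=\lfloor N/3\rfloor$,
$$\hat c_N=\frac{2}{1+\kappa}\cdot\frac1n\sum_{j=1}^nD_j\ \longrightarrow\ \frac{2P(|\xi|<A)}{1+\kappa}\,c\quad\text{almost surely}.$$
By (5), the factor multiplying $c$ lies in $[1-\varepsilon^*,1+\varepsilon^*]$. ∎

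This estimator uses only the mean of the output. It will be shown next that, in the worst case, nothing else in the data helps.

## III. Indistinguishable systems

In this section, $A<\eta$. Fix $B\in(A,\eta)$ and put $I=[-B,B]$.

### A. Identifiability from the mean

Let $f$ be the density of $\eta U_1$ on $(-\eta,\eta)$. It equals $1/(\pi\sqrt{\eta^2-\xi^2})$ for $d=2$ and $1/(2\eta)$ for $d=3$. Put $\kappa_B=\int_If$. Given $\theta=(a,c)$ and $1\le\gamma\le1/\kappa_B$, define the probability density
$$f_\gamma=\gamma f\ \text{ on } I,\qquad f_\gamma=\frac{1-\gamma\kappa_B}{1-\kappa_B}\,f\ \text{ outside } I,$$
and the parameter $\theta_\gamma=(a_\gamma,c_\gamma)$, where
$$a_\gamma=a+2c\int|\xi|\Big(f(\xi)-\frac{f_\gamma(\xi)}{\gamma}\Big)d\xi,\qquad c_\gamma=\frac c\gamma. \tag{6}$$
Note that $f_1=f$ and $\theta_1=\theta$. The integral in (6) is nonnegative, so if $a$ and $c$ are negative, as for physical damping, then so are $a_\gamma$ and $c_\gamma$.

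**Lemma III.1.** There is a rotation-invariant law $\Lambda_\gamma$ on $\|v\|\le\eta$ for which $\xi$ has density $f_\gamma$. The response $M_1$ of $(\theta_\gamma,\Lambda_\gamma)$ on $[-A,A]$ does not depend on $\gamma$.

*Proof:* The density $f_\gamma$ is a convex combination of $f$ and $f\mathbf 1_I/\kappa_B$. The former comes from $v=\eta U$. For $d=3$, the latter comes from $v=BU$. For $d=2$, it is the marginal of the density
$$\frac{\sqrt{\eta^2-B^2}}{\pi^2\kappa_B\,(\eta^2-\|v\|^2)\sqrt{B^2-\|v\|^2}},\qquad\|v\|<B.$$
This follows by taking $\alpha^2=\eta^2-\xi^2$ and $\beta^2=B^2-\xi^2$ in
$$\int_{-\beta}^{\beta}\frac{ds}{(\alpha^2-s^2)\sqrt{\beta^2-s^2}}=\frac{\pi}{\alpha\sqrt{\alpha^2-\beta^2}}.$$
Since $c_\gamma f_\gamma=cf$ on $I$, equations (3) and (6) show that $M_1''$ and $M_1'(0)$ do not depend on $\gamma$. As $M_1$ is odd, neither does $M_1$. ∎

The higher responses $M_j$ generally depend on $\gamma$. All these differences will be cancelled by letting $w$ depend slightly on $\xi$. This requires two further lemmas.

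### B. The additive disturbance

The following density is an infinite product of the kind used by Ingham [10].

**Lemma III.2.** There is a smooth, even, positive probability density $q$ with finite moments of all orders such that $|q^{(n)}|\le q$ on $\mathbb R$ for every $n\ge0$.

*Proof:* Consider the entire function
$$p(w)=\frac32\int_{-1}^1(1-|s|)^2e^{isw}\,ds=\frac{6(w-\sin w)}{w^3}.$$
On the real line, $0<p\le p(0)=1$, and $(1+w^2)p(w)$ is bounded above and away from zero.

The function $s^n(1-|s|)^2$, extended by zero outside $[-1,1]$, is continuous, and its derivative has total variation $O((n+1)^2)$. Two integrations by parts give
$$|p^{(n)}(w)|\le \frac{C(n+1)^2}{1+w^2}.$$
Hence there is a $K$ with $|p^{(n)}|\le K^np$ for all $n\ge0$.

Let $q$ be proportional to $\prod_{j\ge1}p(2^{-j}w/K)$. The product converges locally uniformly in $\mathbb C$ and is positive on $\mathbb R$. Its first $m$ factors show that it is $O(|w|^{-2m})$ for every $m$. By Leibniz's rule, the $n$th derivative of a partial product is at most $(\sum_j2^{-j})^n\le1$ times that partial product in magnitude. This bound passes to the limit. ∎

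For a noise level $\sigma>0$, put $q_\sigma(w)=q(w/\sigma)/\sigma$. Then
$$|q_\sigma^{(n)}|\le\sigma^{-n}q_\sigma. \tag{7}$$
In particular, every Taylor series of $q_\sigma$ converges to it on all of $\mathbb R$, and $\int q_\sigma^{(n)}=0$ for $n\ge1$.

### C. The moment equations

Consider the complex Banach spaces $X=C(I)$ and $Y=\mathbb C\times C^3[-A,A]$. Elements of $X$ are extended by zero outside $I$. For $\lambda\in\mathbb C$, let
$$G(z)=\frac{e^{\lambda g_\theta(z)}-1}{\lambda},$$
with $G=g_\theta$ when $\lambda=0$. For $h$ integrable on $[-\eta,\eta]$ and continuous on $I$, define
$$L_\theta(\lambda)h=\Big(\int h,\ F\Big),\qquad F(t)=\int G(t+\xi)h(\xi)\,d\xi.$$
The function $G$ is $C^1$. On each side of the origin it is given by an entire function of $(a,c,\lambda,z)$, and $G''$ jumps by $4c$ at the origin. Splitting the integral at $\xi=-t$ gives
$$F'''(t)=4c\,h(-t)+\int G'''(t+\xi)h(\xi)\,d\xi, \tag{8}$$
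where $G'''$ is the classical derivative away from zero. Thus $L_\theta(\lambda)$ maps boundedly into $Y$ with respect to the norm $\|h\|_{L^1}+\max_I|h|$. In operator norm, it is entire in $\lambda$ and jointly continuous in $(\theta,\lambda)$.

**Lemma III.3.** If $c\ne0$, then on every bounded open disc there is a holomorphic family of bounded operators $T(\lambda):Y\to X$ with $L_\theta(\lambda)T(\lambda)=\mathrm{Id}$.

*Proof:* Write $L(\lambda)$ for the restriction of $L_\theta(\lambda)$ to $X$.

*Step 1: The range is closed.* Define $J:Y\to X$ by $J(\alpha,F)(\xi)=F'''(-\xi)/(4c)$ for $|\xi|\le A$, extended continuously by constants to $I$. Since $G'''$ has locally bounded variation, the integral in (8) is Lipschitz in $t$ with constant $O(\|h\|_\infty)$ for $h\in X$. By the Arzelà–Ascoli theorem, both $L(\lambda)J-\mathrm{Id}$ and $L(\lambda)-L(0)$ are compact. Hence the range of $L(\lambda)$ contains a closed subspace of finite codimension and is itself closed.

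*Step 2: $L(0)$ is onto.* Let $\mathcal P$ denote the polynomials of degree at most two. By (8), $L(0)J-\mathrm{Id}$ takes values in $\mathbb C\times\mathcal P$, so it suffices to reach this four-dimensional space. Any $h$ supported in $\{A<|\xi|<B\}$ is mapped into it, with
$$\Big(\int h,\ F(0),\ F'(0),\ F''(0)\Big)=\int h(\xi)\,\big(1,\ a\xi+c\xi|\xi|,\ a+2c|\xi|,\ 2c\operatorname{sgn}\xi\big)\,d\xi .$$
The four functions on the right are linearly independent on that set, so every value is obtained.

*Step 3: $L(\lambda)$ is onto for $\lambda\ne0$.* Suppose that $(\alpha,\phi)\in Y^*$ annihilates the range. Testing with $h$ supported in $(A,B)$, where $t+\xi>0$, gives
$$e^{\lambda(a\xi+c\xi^2)}\,\Psi(\xi)=\phi(1)-\lambda\alpha,\qquad \Psi(\xi)=\phi\big(t\mapsto e^{\lambda(at+ct^2+2c\xi t)}\big),$$
for $A<\xi<B$. By analytic continuation, this holds for all complex $\xi$. The entire function $\Psi$ is $O(e^{C|\xi|})$ for some $C$, whereas $e^{-\lambda(a\xi+c\xi^2)}$ admits no such bound. Hence $\phi(1)=\lambda\alpha$ and $\Psi=0$.

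Differentiating $\Psi$ at zero shows that $\phi$ annihilates $t^ne^{\lambda(at+ct^2)}$ for every $n\ge0$. These functions span a dense subspace of $C^3[-A,A]$, so $\phi=0$ and then $\alpha=0$. The range is therefore dense, and by Step 1 it is all of $Y$.

*Step 4: Holomorphic dependence.* Each $L(\lambda_0)$ has a bounded right inverse $T_{\lambda_0}$. On the range of the Fredholm operator $L(\lambda_0)J$, invert that operator on a closed complement of its kernel and apply $J$. On a finite-dimensional complement of this range, choose preimages linearly.

Passing from pointwise to holomorphic right inverses is classical, compare Allan [11], and a short argument suffices here. The analytic Fredholm theorem [12] states that if $K(\lambda)$ is an entire family of compact operators on a Banach space and $\mathrm{Id}+K(\lambda)$ is invertible at one point, then its inverse is meromorphic. This applies to
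$$L(\lambda)T_0=\mathrm{Id}+(L(\lambda)-L(0))T_0.$$
Choose a nonzero scalar polynomial $\omega$ that clears the finitely many poles in the disc. Then $W=\omega T_0(LT_0)^{-1}$ is holomorphic there and $LW=\omega\,\mathrm{Id}$.

Near each zero $\lambda_j$ of $\omega$, the family $T_{\lambda_j}(L(\lambda)T_{\lambda_j})^{-1}$ is a holomorphic right inverse. By Hermite interpolation, some operator polynomial $V$ agrees with these families to the multiplicities of the zeros. Then $(\mathrm{Id}-LV)/\omega$ is holomorphic, and
$$T=V+W(\mathrm{Id}-LV)/\omega$$
satisfies $LT=\mathrm{Id}$. ∎

### D. Main result

**Theorem III.1.** Let $A<B<\eta$, $c\ne0$ and $0<\delta<1$. Let $S_1$ be the system with parameter $\theta$ in which $v=\eta U$ and $w\sim q_\sigma$ are independent. Suppose that either

1. $\gamma\in(1,1/\kappa_B]$ is given and $\sigma$ is sufficiently large, or
2. $\sigma>0$ is given and $\gamma>1$ is sufficiently close to $1$.

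Then there is a system $S_\gamma$ satisfying H2, with parameter $\theta_\gamma$, whose data have the same distribution as those of $S_1$ under every design satisfying H1. In $S_\gamma$, the law of $v$ is $\Lambda_\gamma$ and the density of $w$ is again $q_\sigma$. The conditional density of $w$ given $v$ and the heading lies between $(1-\delta)q_\sigma$ and $(1+\delta)q_\sigma$.

*Proof:* Define the entire $Y$-valued function
$$e(\lambda)=L_\theta(\lambda)f-L_{\theta_\gamma}(\lambda)f_\gamma .$$
Its first component is zero, and $e(0)=0$ by Lemma III.1. With a holomorphic right inverse $T$ of $L_{\theta_\gamma}$, put
$$h(\lambda)=T(\lambda)e(\lambda)=\sum_{n\ge1}h_n\lambda^n,\qquad \Gamma=\max_{|\lambda|=2/\sigma}\|h(\lambda)\|_\infty .$$

In case 1, fix $T$ on the unit disc. Since $h(0)=0$, it follows that $\Gamma\to0$ as $\sigma\to\infty$.

In case 2, fix a holomorphic right inverse $\tilde T$ of $L_\theta$ on $|\lambda|<4/\sigma$. As $\gamma\to1$, both $L_{\theta_\gamma}\tilde T\to\mathrm{Id}$ and $e\to0$ uniformly on $|\lambda|\le3/\sigma$. The choice $T=\tilde T(L_{\theta_\gamma}\tilde T)^{-1}$ therefore gives $\Gamma\to0$.

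In both cases, it can thus be assumed that $\Gamma\le\delta\min_If$. Cauchy's estimate gives
$$\|h_n\|_\infty\le\Gamma(\sigma/2)^n. \tag{9}$$
The Taylor coefficients of $L_{\theta_\gamma}$ and $e$ are real. Replacing each $h_n$ by its real part therefore preserves both (9) and the equation $L_{\theta_\gamma}h=e$.

The first component of that equation says that $\int h_n=0$ for $n\ge1$. Multiply the second component by $\lambda$ and add the first. With $h_0=f_\gamma$, this gives
$$\int e^{\lambda g_{\theta_\gamma}(t+\xi)}\sum_{n\ge0}h_n(\xi)\lambda^n\,d\xi=\int e^{\lambda g_\theta(t+\xi)}f(\xi)\,d\xi \tag{10}$$
for $|t|\le A$ and $|\lambda|<2/\sigma$.

Now replace $\lambda$ by $-d/dw$ and define
$$p_\gamma(\xi,w)=\sum_{n\ge0}(-1)^nh_n(\xi)\,q_\sigma^{(n)}(w).$$
By (7) and (9), the series converges and
$$|p_\gamma(\xi,w)-f_\gamma(\xi)q_\sigma(w)|\le\Gamma\,\mathbf 1_I(\xi)\,q_\sigma(w)\le\delta f_\gamma(\xi)q_\sigma(w).$$
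Hence $p_\gamma\ge0$. Termwise integration shows that its marginals are $f_\gamma$ and $q_\sigma$.

For a heading $r$, define $P_r$ as follows. Draw $v$ from $\Lambda_\gamma$. Then draw $w$ from $p_\gamma(rv,\cdot)/f_\gamma(rv)$ if $rv\in I$, and from $q_\sigma$ otherwise. For every $r$, the pair $(rv,w)$ has density $p_\gamma$. This defines $S_\gamma$ and verifies H2 and the claims about the disturbances.

At speed $t\in[-A,A]$ and any heading, the output of $S_\gamma$ has density
$$\int p_\gamma\big(\xi,\,y-g_{\theta_\gamma}(t+\xi)\big)\,d\xi=\sum_{\ell\ge0}(-1)^\ell q_\sigma^{(\ell)}(y)\sum_{n+j=\ell}\frac1{j!}\int g_{\theta_\gamma}(t+\xi)^jh_n(\xi)\,d\xi .$$
Here each $q_\sigma^{(n)}$ was expanded around $y$. The rearrangement is allowed because the sum of absolute values is at most
$$q_\sigma(y)\,e^{C_0/\sigma}\sum_{n\ge0}\|h_n\|_{L^1}\sigma^{-n}<\infty,$$
where $C_0$ bounds $|g_{\theta_\gamma}|$ on $[-A-\eta,A+\eta]$.

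The inner sum is the coefficient of $\lambda^\ell$ on the left of (10), so it equals $\frac1{\ell!}\int g_\theta(t+\xi)^\ell f(\xi)\,d\xi$. Summing over $\ell$ gives
$$\int q_\sigma\big(y-g_\theta(t+\xi)\big)f(\xi)\,d\xi,$$
which is the output density of $S_1$. The conditional law of $y(k)$ given the earlier data and $(x(k),R(k))$ is thus the same in both systems. Induction over $k$ completes the proof. ∎

**Theorem III.2.** Under H1 and H2, the smallest relative error that can be guaranteed is $\varepsilon^*$ in (4). Moreover, for every $0\le\varepsilon<\varepsilon^*$, there are two systems with negative damping coefficients such that, for every design, estimator and $N$, at least one of them has
$$P\big(|\hat c_N-c|>\varepsilon|c|\big)\ge\tfrac12 .$$

*Proof:* Theorem II.1 gives the upper bound. If $0\le\varepsilon<\varepsilon^*$, then $A<\eta$ and $\kappa(1+\varepsilon)<1-\varepsilon$. Choose $B$ so close to $A$ that $\kappa_B(1+\varepsilon)<1-\varepsilon$. Apply case 1 of Theorem III.1 with $a,c<0$ and $\gamma=1/\kappa_B$.

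The two quadratic coefficients are $c$ and $\kappa_Bc$, and no number is within relative error $\varepsilon$ of both. The estimator has the same distribution in the two systems, so its two success probabilities sum to at most one. ∎

**Corollary III.1.** Let $A<\eta$, $\sigma>0$ and $0<\delta<1$. Consider the systems satisfying H2 in which $w$ has the known density $q_\sigma$ and its conditional density is within a factor $1\pm\delta$ of $q_\sigma$. Under no design satisfying H1 is there an estimator of $c$ that is consistent for all of them.

*Proof:* Case 2 of Theorem III.1 gives an interval of values of $c$ that produce the same data distribution. ∎

*Remark 1.* The estimator of Theorem II.1 is consistent when $A\ge\eta$. The speed required by the offset assumption of [3] is therefore the exact threshold under H1 and H2. One model structure suffices to limit a theorem about the whole model class. Other structures may carry more information about the flow.

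*Remark 2.* The lower bounds also cover a self-propelled vessel,
$$x(k+1)=x(k)+g_\theta\big(x(k)+R(k)v(k)\big)+bu(k)+w(k),$$
with known $b$ and arbitrary feedback, provided that each run ends at the first sample outside $[-A,A]$. Indeed, $x(k+1)$ is then a function of earlier data, so any sequence of such runs is a design in the sense of H1. Some such proviso is needed because the constructed $w$ is unbounded.

## IV. Independent Gaussian disturbances

The preceding construction uses both dependence and slowly decaying tails. With independent Gaussian noise, the same threshold appears in the amount of data needed. Let $\Theta$ be a compact rectangle with nonempty interior on which $c\ne0$, and supplement H2 as follows.

**H3.** The parameter lies in $\Theta$, and $w(k)\sim\mathcal N(0,\sigma^2)$ is independent of $v(k)$, with $\sigma\ge1$ known.

Let $N^*(\sigma,\varepsilon)$ be the least $N$ for which some design and estimator achieve $|\hat c_N-c|\le\varepsilon|c|$ with probability at least $3/4$ for every system satisfying H2 and H3.

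### A. Matching moments

The following argument is standard. It is used, for example, in multi-reference alignment [13], [14], where third moments also lead to the exponent six.

**Lemma IV.1.** Let $(\theta,\Lambda)$ and $(\theta',\Lambda')$ have parameters in $\Theta$, rotation-invariant flow laws and the same responses $M_1,\dots,M_m$, where $m\ge0$. If $\varepsilon<|c-c'|/(|c|+|c'|)$, then $N^*(\sigma,\varepsilon)\ge C\sigma^{2m+2}$ for some $C>0$ independent of $\sigma$.

*Proof:* Let $C_0$ bound $|g(t+\xi)|$ in both systems. The density of $y/\sigma$ relative to the standard normal law is
$$\ell(z)=E\{e^{zs-s^2/2}\},\qquad s=g(t+\xi)/\sigma.$$
It is at least $e^{-C_0|z|-C_0^2/2}$. By Taylor's formula in $s$, the two versions of $\ell$ differ by at most
$$C_1\sigma^{-m-1}(1+|z|)^{m+1}e^{C_0|z|}.$$
Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is therefore $O(\sigma^{-2m-2})$, uniformly in speed and heading. By the chain rule, $N$ samples have divergence $O(N\sigma^{-2m-2})$ under any design.

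A successful estimator requires total variation distance at least $1/2$. By Pinsker's inequality, the divergence must then be at least $1/2$. ∎

### B. Main result

**Theorem IV.1.** Under H1–H3, for every sufficiently small fixed $\varepsilon>0$,
$$N^*(\sigma,\varepsilon)\asymp\begin{cases}\sigma^2,&A\ge\eta,\\ \sigma^6,&A<\eta,\end{cases}\qquad\text{as }\sigma\to\infty .$$
The implied constants may depend on $A,\eta,d,\Theta$ and $\varepsilon$.

*Proof:* *Lower bounds.* Lemma IV.1 with $m=0$ gives the order $\sigma^2$ for every $A$.

Suppose that $A<\eta$. Let $v$ consist of the first $d$ coordinates of a uniform point on a sphere in $\mathbb R^3$ with random radius $\tau\in[A,\eta]$. Given $\tau$, the variable $\xi$ is uniform on $[-\tau,\tau]$. With $\mu_j=E\{\tau^j\}$, direct integration gives
$$\begin{aligned}M_1(t)&=\tfrac13c\mu_{-1}t^3+(a+c\mu_1)t,\\ M_2(t)&=\big(c^2+\tfrac12ac\mu_{-1}\big)t^4+\big(a^2+3ac\mu_1+2c^2\mu_2\big)t^2+\tfrac13a^2\mu_2+\tfrac12ac\mu_3+\tfrac15c^2\mu_4 .\end{aligned}$$
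Start with $\theta$ in the interior of $\Theta$ and $\tau$ uniform on $[A,\eta]$. Change $c$ slightly, keeping $\mu_3$ fixed. The coefficients of $t^3,t^4,t,t^2$ and $1$ can be restored, in this order, by solving for $\mu_{-1},a,\mu_1,\mu_2$ and $\mu_4$. Each equation is linear in its unknown with a nonzero coefficient, so all the changes tend to zero with the change in $c$.

The functions $\tau^{-1},1,\tau,\dots,\tau^4$ have an invertible Gram matrix on $[A,\eta]$. Adding a small linear combination of them to the uniform density therefore realizes the new moments, with total mass one and a positive density. Lemma IV.1 with $m=2$ now gives the order $\sigma^6$.

*Upper bounds.* Use independent uniform headings. If $A\ge\eta$, then (3) shows that $M_1$ determines $c$.

For general $A$, let $\nu$ be the restriction of the law of $\xi$ to $(-A,A)$. It is symmetric, and it is nonzero by (5). Expand
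$$g_\theta^2=a^2z^2+2ac|z|^3+c^2z^4,\qquad g_\theta^3=a^3z^3+3a^2cz^3|z|+3ac^2z^5+c^3z^5|z|.$$
The distributional derivative of order $n+1$ of $z^{n-1}|z|$ is $2\,n!$ times the Dirac mass at zero. Hence, as distributions on $(-A,A)$,
$$M_1'''=4c\nu,\qquad M_2^{(4)}=6aM_1'''+24c^2,\qquad M_3^{(7)}=36a^2M_1^{(5)}+360c^2M_1'''. \tag{11}$$
Suppose that two systems share $M_1,M_2,M_3$ but have different values of $c^2$. The second identity then forces $M_1'''$ to be a nonzero constant. The third identity then determines $c^2$, which is a contradiction. The first identity gives the sign of $c$. Thus $M_1,M_2,M_3$ determine $c$.

Put $m=1$ if $A\ge\eta$ and $m=3$ otherwise. The set of all $(\theta,\Lambda)$ is compact under weak convergence, and each $M_j(t)$ is continuous on it. The set of pairs of such points with $|c-c'|\ge\varepsilon\min_\Theta|c|$ is also compact. A finite subcover therefore gives finitely many values $M_j(t_i)$, with $j\le m$, and a $\Delta>0$ such that every such pair differs by at least $3\Delta$ in one of them. These choices do not depend on $\sigma$.

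At speed $t_i$, the statistics $y$, $y^2-\sigma^2$ and $y^3-3\sigma^2y$ are unbiased for $M_1(t_i)$, $M_2(t_i)$ and $M_3(t_i)$. The $j$th has variance $O(\sigma^{2j})$, uniformly over the systems. By Chebyshev's inequality, $O(\sigma^{2m})$ samples estimate all the selected values within $\Delta$ with probability at least $3/4$.

Return the least $c$ among the $(\theta,\Lambda)$ that fit these estimates within $\Delta$, or zero if there is none. On the stated event, the true system fits, and every fitting system is within $2\Delta$ of it in all selected values. The relative error is then less than $\varepsilon$. ∎

## V. Numerical example

Table I evaluates (4). For $d=2$, the error equals $\arccos\rho/(\pi-\arccos\rho)$, which behaves as $\sqrt{2(1-\rho)}/\pi$ near the threshold. A one percent shortfall in speed already costs almost five percent in guaranteed accuracy.

**Table I.** Smallest relative error that can be guaranteed under H1 and H2.

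| $A/\eta$ | 0.1 | 0.5 | 0.9 | 0.99 | $\ge1$ |
|---|---|---|---|---|---|
| Planar flow, $d=2$ | 88% | 50% | 17% | 4.7% | 0 |
| Spatial flow, $d=3$ | 82% | 33% | 5.3% | 0.50% | 0 |

For a concrete pair, take $d=2$, $\eta=2$, $B=1$ and any $A<1$. Then $\kappa_B=1/3$, and (6) gives
$$\theta_3=\Big(a+\frac{4\sqrt3}{\pi}c,\ \frac c3\Big).$$
The surge coefficients used in the simulations of [3], $\theta=(-0.05,-0.05)$, are thus paired with $\theta_3\approx(-0.160,-0.0167)$. In calm water at speed $0.5$, the two models predict damping forces of magnitude $0.038$ and $0.084$. Under the disturbances of Theorem III.1, with $\sigma$ sufficiently large, no experiment satisfying H1 can tell them apart.

## VI. Conclusions

For one-axis second-order modulus damping with white, possibly dependent disturbances, the speed demanded by the excitation offset of [3] is necessary for consistency. Below it, the best guaranteed relative error is given exactly by (4), and a rescaled second difference of the output attains it. With strong independent Gaussian noise and parameters in a compact rectangle, accurate estimation remains possible but takes order $\sigma^6$ samples instead of $\sigma^2$.

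The indistinguishable systems use an unbounded additive disturbance that depends on the flow along the hull. It remains open whether the same constant holds when that disturbance is bounded, or when its dependence on the flow is the same for all headings.
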